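# How Much Do CFLOBDDs Gain from Linear Structure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-Free-Language Ordered Binary Decision Diagrams (CFLOBDDs) combine a call hierarchy with a left-to-right flow of control. Sistla, Chaudhuri, and Reps isolated the second feature by introducing Tree-automata Inspired Decision Diagrams (TIDDs), which lack it, and proved an exponential separation for one fixed variable ordering. We determine the worst-case gap, up to a constant factor in the exponent, when the tree automaton is free to choose its ordering. For functions of $N$ variables with CFLOBDDs of size $O(s)$, where $2\log N\le s\le N$, the worst-case size of the best TIDD is $2^{\Theta(s)}$. If the automaton may also choose the shape of its tree, the worst-case size is $2^{\Theta(\mu)}$, where $\mu=\min\{s/\log s,\ \log N\cdot\log(s/\log N)\}$. Both lower bounds are attained by explicit Boolean functions.

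## 1 Introduction

CFLOBDDs [2] represent Boolean functions by decision diagrams with procedure calls. A procedure reads the first half of its input with one call, and the result decides which procedure reads the second half. Information therefore moves from left to right as well as through the hierarchy.

Sistla, Chaudhuri, and Reps [1] asked whether this *linear structure* contributes to succinctness. They defined TIDDs, which are deterministic bottom-up automata on a perfect binary tree. They then gave a function $h_n$ of $n^2$ variables that has a CFLOBDD of size $O(n)$ and whose TIDD, under the same ordering, has size $\Omega(2^n)$ [1, §5.3].

As they point out, this leaves open whether a better ordering helps the TIDD. For $h_n$ it does. The function is a conjunction of $n$ literals, one from each row of a matrix. If the tested variable is moved to the front of each row, two states per level suffice, and the TIDD has size $O(\log n)$.

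We prove separations that survive every reordering, and we show that they are optimal. We also treat *generalized TIDDs*, which may use any binary tree and need not use the same transitions at different nodes. Logarithms are to base 2, and all implied constants are absolute.

**Theorem 1.1.** *Let $L$ be sufficiently large, let $N=2^L$ and $2L\le s\le N$, and put*
$$\mu=\min\{\,s/\log s,\ L\log(s/L)\,\}.$$

*(a) An explicit Boolean function of $N$ variables has a CFLOBDD of size $O(s)$, while its TIDD has $2^{\Omega(s)}$ states under every variable ordering. The same bound holds for every generalized TIDD on a perfect tree. Conversely, every function of $N$ variables with a CFLOBDD of size at most $s$ has a TIDD of size $2^{O(s)}$.*

*(b) An explicit Boolean function of $N$ variables has a CFLOBDD of size $O(s)$, while every generalized TIDD for it, on any tree and under any ordering, has $2^{\Omega(\mu)}$ states. Conversely, every function of $N$ variables with a CFLOBDD of size at most $s$ has a generalized TIDD of size $2^{O(\mu)}$.*

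For $s=N$, part (a) separates size $O(N)$ from size $2^{\Omega(N)}$. For $L\ge s/\log s$, part (b) says that complete freedom in the choice of tree saves a factor $\Theta(\log s)$ in the worst-case exponent, and no more. For $s=N$, part (b) gives a tight gap of $N^{\Theta(\log N)}$, which also applies to the Tree Decision Diagrams of Capelli et al. [3].

*Organization.* §2 defines the models and outlines the proofs. §3 develops tools for bounding the size of a canonical CFLOBDD. §4 proves part (a), and §5 proves part (b). §6 discusses related work, and §7 concludes.

## 2 Background and Overview

### 2.1 CFLOBDDs

A CFLOBDD [2] is built from *groupings*. A level-$i$ grouping $g$ reads a word $x$ of length $2^i$, starting at its entry vertex and ending at an exit vertex $g(x)$. At level 0 there are two possible groupings: a fork with two exits, and a don't-care grouping with one.

At level $i\ge1$, the *A-connection* calls a level-$(i-1)$ grouping on the first half of $x$ and returns to a middle vertex. The *B-connection* of that vertex calls a level-$(i-1)$ grouping on the second half and returns to an exit. A CFLOBDD on $2^L$ variables has one level-$L$ grouping, whose exits carry the function values. Its *size* is its number of vertices and edges, which is at least $2L$.

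The following invariants make the representation unique for a given ordering [2, §4].

1. The return edges of an A-connection map the callee's exits bijectively, and in order, to the middle vertices.
2. The return edges of each B-connection are injective. Exits are numbered by their first occurrence among the B-connections' return edges.
3. No grouping is duplicated.
4. No two B-connections of one grouping have the same callee and the same return edges.
5. The top-level exits carry distinct values.

All our size bounds concern this canonical form.

### 2.2 TIDDs on Arbitrary Trees

The possibility of other tree shapes is mentioned in [1, §2.2]. We formalize it as follows.

**Definition 2.1.** A *generalized TIDD* is a finite acyclic collection of *layers*, each with a finite state set $Q$. A leaf layer has a map $\{0,1\}\to Q$. Every other layer has two child layers, possibly equal, with state sets $Q'$ and $Q''$, and a transition map $Q'\times Q''\to Q$. The states of a designated root layer carry values.

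Unfolding the root layer gives a binary tree, whose leaves are labeled bijectively by the variables. An assignment is evaluated bottom-up on this tree. The *size* is the number of states and transitions, with each layer counted once.

A TIDD [1] is the case in which the tree is perfect, there is one layer per level, and equivalent states have been merged.

We identify a node of the tree with the set of variables below it. For a set $Y$ of variables, let $\operatorname{sub}(f,Y)$ be the number of distinct functions obtained from $f$ by assigning those of its variables that lie in $Y$. The next fact is the standard Myhill–Nerode bound; compare [3, 4].

**Lemma 2.2.** *In a generalized TIDD for $f$, the layer used at a node $Y$ has at least $\operatorname{sub}(f,Y)$ states. If $f'$ is obtained from $f$ by fixing variables, then $\operatorname{sub}(f',Y)\le\operatorname{sub}(f,Y)$.*

*Proof.* Two assignments to $Y$ that reach the same state give the same value under every completion. Two assignments that a completion distinguishes for $f'$ are also distinguished for $f$, once the fixed values are included. ∎

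### 2.3 Overview

A CFLOBDD can read an address and then fetch one entry of a table. A bottom-up automaton that meets the table without the address must remember the whole table. We encode the address redundantly, so that at most two pairwise disjoint nodes can hold enough of it to matter. On a perfect tree, this proves the lower bound in (a).

An unbalanced tree can escape by starting at the address and absorbing the data a little at a time. But such a tree must cut awkwardly through the hierarchy of the CFLOBDD. We use that cut to make a second, smaller table expensive, which forces the same behavior on a larger region. Repeating this for $O(\log s)$ rounds leaves no escape and proves the lower bound in (b).

## 3 Bounding the Size of a CFLOBDD

### 3.1 Groupings as Partitions

Let $P$ be a partition of $\{0,1\}^{2^i}$ with $i\ge1$. View it as a matrix whose entry at $(u,v)$ is the class of $uv$, where $|u|=|v|$.

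- The *A-partition* of $P$ identifies $u$ and $u'$ when their rows are equal.
- The *B-partition* at row $u$ identifies $v$ and $v'$ when their entries in that row are equal.
- The *cost* of $P$ is the sum, over its distinct rows, of the number of distinct entries in the row.

A partition at level 0 has cost 2. The *closure* of a set of partitions is the least superset that is closed under taking A- and B-partitions.

A function partitions its inputs according to their values. For a set $\Phi$ of functions, let $\|\Phi\|$ be the total cost of the closure of their partitions, and write $\|\phi\|$ for $\|\{\phi\}\|$. Clearly $\|\Phi\cup\Psi\|\le\|\Phi\|+\|\Psi\|$.

**Lemma 3.1.** *The CFLOBDD for $f$ has size $O(\|f\|)$.*

*Proof.* Create one grouping for each partition in the closure. Its exits are the classes, ordered by their lexicographically least members. Its A-connection calls the A-partition, so its middle vertices are the distinct rows. The B-connection of row $u$ calls the B-partition at $u$ and sends the class of $v$ to the class of $uv$. By induction, each grouping induces its partition.

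Invariants 1, 3, 4 and 5, and the injectivity in invariant 2, hold by construction. If $uv$ is least in its class, then $u$ is least in its A-class and $v$ is least in its B-class. This gives the exit order required by invariant 2. Finally, the cost counts the return edges of the B-connections, and it bounds the numbers of middle vertices and exits. ∎

An interval of $2^i$ positions is *aligned* if it starts at a multiple of $2^i$, with positions counted from 0.

**Lemma 3.2.** *Let $\psi$ be a function of $2^j$ bits.*

1. *(Small functions.) $\|\psi\|\le 4^{c}$, where $c=2^j$.*
2. *(Padding.) If $\psi$ applies an $m$-valued function $\phi$ to one aligned interval and ignores the other bits, then $\|\psi\|\le\|\phi\|+O(mj)$.*
3. *(Disjunction.) If $\psi$ is the OR of a Boolean function $\phi$ over all aligned intervals of some length, then $\|\psi\|\le\|\phi\|+O(j)$.*
4. *(Selection.) If $\psi(uv)=\phi_{\sigma(u)}(v)$, where $|u|=|v|$ and $\phi_1,\dots,\phi_m$ are distinct Boolean functions, then $\|\psi\|\le\|\sigma\|+\|\{\phi_1,\dots,\phi_m\}\|+2m$.*

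*Proof.* Item 1 holds for $c=1$. For $c\ge2$, induction gives $\|\psi\|\le 2^c+(2^{c/2}+1)4^{c/2}\le4^c$.

In items 2 and 3, each doubling of the input length adds one partition, of cost at most $m$ and at most 3, respectively. Each of its A- and B-partitions is either the preceding partition or the one-class partition. The one-class partitions contribute $O(j)$ in total.

In item 4, the A-partition is that of $\sigma$, because the $\phi_a$ are distinct. The B-partitions are those of the $\phi_a$, and the top partition has cost at most $2m$. ∎

### 3.2 Redundant Addresses

**Definition 3.3.** Let $q$ be a power of two, and let $B$ be an aligned interval of $2^\ell\ge8q$ variables. Let $U$ consist of the first $2q$ variables of the first quarter of $B$, and $V$ of the first $2q$ variables of the second quarter. If $U$ contains $i$ ones and $V$ contains $j$ ones, the *$q$-address* of $B$ is
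$$q\,(i\bmod q)+(j\bmod q)\in\{0,\dots,q^2-1\}.$$
A set $Y$ *pins* this address if $|Y\cap U|>q$ or $|Y\cap V|>q$.

Addressing by Hamming weight goes back to Bryant's hidden weighted bit function [5]. We use two counters so that the CFLOBDD stays linear in the number of addresses.

**Lemma 3.4.**

1. *As a function $\sigma$ of the left half of $B$, the address satisfies $\|\sigma\|=O(q^2+q\ell)$.*
2. *In any family of pairwise disjoint sets, at most two pin the address.*
3. *Suppose that $Y$ does not pin the address and that the variables in $Y\cap(U\cup V)$ are 0. Then every address can be produced by setting the variables in $(U\cup V)\setminus Y$.*

*Proof.* Consider the weight modulo $q$ of $2^i$ bits. Its A- and B-partitions are all given by the weight modulo $q$ of $2^{i-1}$ bits, and its cost is at most $(2^{i-1}+1)^2\le4^i$. Summing over $2^i\le2q$ gives $O(q^2)$. Padding the counter to a quarter of $B$ adds $O(q\ell)$, and pairing the two counters adds $q^2$.

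For item 2, two disjoint sets cannot both hold a strict majority of $U$, and the same is true of $V$. For item 3, each counter has at least $q$ variables outside $Y$. ∎

## 4 Optimal Separation between CFLOBDDs and TIDDs

**Definition 4.1.** Let $q\ge4$ be a power of two with $2q^2\le2^L$. Divide $2^L$ variables into aligned *segments* of length $2q^2$. In each segment, call the variables of the right half $y_0,\dots,y_{q^2-1}$. The value of the segment is $y_a$, where $a$ is its $q$-address. Let $F_{q,L}$ be the OR of the values of all segments.

**Theorem 4.2 (Separation for every ordering).** *$F_{q,L}$ has a CFLOBDD of size $O(q^2+L)$. Every generalized TIDD for $F_{q,L}$ on a perfect tree, under any ordering, has a layer with at least $2^{q^2/16}$ states.*

*Proof.* *CFLOBDD Claim.* At level $i$, the closure of the projections $y_a$ consists of at most $2^i$ projections and the one-class partition, each of cost at most 2. Its total cost is therefore $O(q^2)$, as in [1, §5.3]. The claim follows from Lemma 3.4(1), the selection and disjunction rules, and Lemma 3.1.

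*TIDD Claim.* The nodes with exactly $q^2/4$ variables partition the variables, and there are eight times as many such nodes as segments. Call a variable $y_a$ *exposed* if $a\ne0$ and the node of this size that contains it does not pin the address of its segment.

At most two of these nodes pin any one address, and together they contain at most $q^2/2$ variables. So each segment has at least $q^2/2-1$ exposed variables. Some node $Y$ therefore contains at least $\lceil(q^2/2-1)/8\rceil=q^2/16$ of them.

Assign the exposed variables of $Y$ arbitrarily, and set the rest of $Y$ to 0. Suppose that two such assignments differ at the variable $y_a$ of some segment. Outside $Y$, produce address $a$ in that segment by Lemma 3.4(3), and set everything else to 0. Every other segment now has address 0 and value 0. Hence $F_{q,L}=y_a$, and the two assignments are distinguished. Thus $\operatorname{sub}(F_{q,L},Y)\ge2^{q^2/16}$, and Lemma 2.2 applies. ∎

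The converse is a quantitative form of the common-refinement observation in [1, §3.3]. Fix a CFLOBDD with $n_i$ groupings and $s_i$ vertices at level $i$. The *profile* of a word $x$ of length $2^i$ is
$$\pi_i(x)=\bigl(g(x)\bigr)_{g\text{ at level }i}.$$
There are at most $2^{s_i}$ profiles at level $i$.

*Proof of Theorem 1.1(a).* For the lower bound, let $q$ be the largest power of two with $2q^2\le s$. Then $q^2>s/8$, and Theorem 4.2 applies.

For the upper bound, note that $\pi_i(u)$ and $\pi_i(v)$ determine $\pi_{i+1}(uv)$. Using profiles as states gives an automaton with one layer per level and size at most $(L+1)(2^s+4^s)=2^{O(s)}$. Merging equivalent states gives the TIDD. ∎

## 5 Optimal Separation for Arbitrary Trees

### 5.1 Simulating a CFLOBDD

Profiles are expensive only at levels with many vertices. An unbalanced tree can bypass those levels by simulating the CFLOBDD from left to right. We keep the notation $n_i$, $s_i$ and $\pi_i$.

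**Lemma 5.1.** *Let $0\le i<j\le L$. Given a layer that computes $\pi_i$, one can compute $\pi_j$ with fewer than $2^{j-i}$ additional layers, each having at most*
$$2^{s_i}\prod_{k=i+1}^{j}(1+s_k/n_j)^{n_j}$$
*states.*

*Proof.* Cut a word of length $2^j$ into pieces of length $2^i$, and run all $n_j$ level-$j$ groupings on it simultaneously. After $p$ pieces, each run is at an exit of a level-$i$ grouping. Its *configuration* consists of this exit and its stack. For each $k$ with $i<k\le j$, the stack records the level-$k$ vertex from which the pending call was made.

For $p=2,\dots,2^{j-i}$, create a layer whose states are the reachable tuples of configurations after $p$ pieces. Its left child is the layer for $p-1$ (the given layer when $p=2$), and its right child is the given layer. The transition is well defined, because the old configurations and the profile of the next piece determine the new configurations. The last tuple determines $\pi_j$, so the states of the last layer can be merged into profiles.

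To count tuples, fix $p$ and reveal the stacks from level $j$ downward. The entries above level $k$ determine which level-$k$ grouping each run is in. The value of $p$ determines whether the pending level-$k$ calls come from entry vertices or from middle vertices. Runs that are in the same level-$k$ grouping have read the same first half there, so they use the same middle vertex.

The number of choices at level $k$ is thus bounded by a product of at most $n_j$ positive integers whose sum is at most $s_k$. After padding the product with ones, the AM–GM inequality bounds it by $(1+s_k/n_j)^{n_j}$. Finally, the stacks and the profile of the $p$-th piece determine the level-$i$ exits. ∎

**Theorem 5.2 (Simulation).** *A function of $2^L$ variables, $L\ge1$, with a CFLOBDD of size at most $s$ has a generalized TIDD of size $2^{O(\min\{s/\log s,\ L\log(s/L)\})}$.*

*Proof.* If every layer has at most $W$ states, where $W\ge2$, then every layer has at most $W^2$ transitions. So it suffices to bound the numbers of layers and states. Recall that $n_L=1$, $s_0\le5$ and $s\ge2L$.

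Lemma 5.1 with $i=0$ and $j=L$ gives at most $2^L$ layers with at most $32(1+s/L)^L$ states each. This proves the bound $2^{O(L\log(s/L))}$.

For the other bound, put
$$\lambda=\frac{4s}{\log s},\qquad w_k=s_k+s_{k+1}+\dots+s_L,\qquad \rho_k=4^{w_k/\lambda}.$$
Then $1\le\rho_k\le\sqrt s$. Call level $k$ a *checkpoint* if $k\in\{0,L\}$ or $s_k\le\rho_k$. We apply Lemma 5.1 to each pair $i<j$ of consecutive checkpoints.

For such a pair we have $s_i\le\max\{5,\sqrt s\}$. Whether or not $j=L$, we also have $n_j\le\rho_j$ and $n_js_j\le s$. For $i<k<j$ we have $s_k>\rho_k$, and hence
$$\sqrt{n_js_k}\le s_k\sqrt{\rho_j/\rho_k}=(w_k-w_{k+1})\,2^{-(w_k-w_j)/\lambda}\le\int_{w_{k+1}-w_j}^{w_k-w_j}2^{-x/\lambda}\,dx .$$
The intervals of integration do not overlap, so
$$K:=\sum_{k=i+1}^{j}\sqrt{n_js_k}\le\sqrt s+\frac{\lambda}{\ln2}=O(s/\log s).$$

Since $1+z\le e^{\sqrt z}$ for $z\ge0$, each new layer has at most $2^{s_i}e^K$ states. Every term of $K$ is at least 1, so there are at most $2^{j-i}\le2^K$ new layers. There are at most $L\le s$ pairs of consecutive checkpoints, so the total size is $2^{O(s/\log s)}$. ∎

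### 5.2 A Pairing Function

We next need a function that is cheap for a CFLOBDD but expensive across any cut that separates about a third of its inputs from the rest.

**Definition 5.3.** Let $b$ be a power of two, let $\Sigma=\{0,1\}^b$, and write $0$ for the all-zero symbol. Define an operation on $\Sigma\cup\{\bot\}$ by
$$0*x=x*0=x,\qquad x*x=0\quad(x\in\Sigma),$$
with all other products equal to $\bot$. Given symbols at the leaves of a perfect binary tree, evaluate $*$ at every internal vertex. The function $\mathrm{Pair}_b$ is 0 if the root has value 0, and 1 otherwise.

**Lemma 5.4.**

1. *Fix vertex-disjoint paths, each joining two leaves. Suppose that their ends carry nonzero symbols and all other leaves carry 0. Then $\mathrm{Pair}_b=0$ if and only if the two ends of each path carry the same symbol.*
2. *Let $h\ge1$. Let $\psi$ read one symbol from the same aligned position in each of $2^h$ consecutive intervals of length $2^\ell\ge b$, and apply $\mathrm{Pair}_b$. Then $\|\psi\|=O(8^b(\ell+h))$.*

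*Proof.* (1) The following description holds by induction from the leaves. A vertex has value $\bot$ if its subtree contains a whole path with unequal ends. Otherwise, if a path leaves the subtree, the value is the symbol at the end of that path inside the subtree. In the remaining case the value is 0. Apply this to the root.

(2) Call $S\subseteq\Sigma$ *admissible* if $S=\Sigma$ or $S\subseteq\{0,x\}$ for some $x$. There are $O(2^b)$ admissible sets. Let $P_{j,S}$ partition the inputs of a subtree of height $j$ by their value, with all values outside $S$ merged with $\bot$. The partition of $\psi$ is $P_{h,\{0\}}$.

The operation is commutative, and $x*y=x*y'\ne\bot$ implies $y=y'$. Let $j\ge1$ and let $S$ be admissible. The B-partition of $P_{j,S}$ at a row of value $x$ is then $P_{j-1,S'}$, where $S'=\{y:x*y\in S\}$. This set is $S$ if $x=0$, is empty if $x=\bot$, and is contained in $\{0,x\}$ otherwise.

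By the same cancellation property, rows of different values coincide only if neither has an entry in $S$. So the A-partition is $P_{j-1,S''}$, where $S''=\{x: x*y\in S\text{ for some }y\}$. This set is $\Sigma$ if $0\in S$, is $\{0,x\}$ if $S=\{x\}$ with $x\neq0$, and is empty if $S$ is empty.

Hence only admissible sets occur. Each partition at height $j\ge1$ has cost at most $(2^b+1)^2$. Each partition at height 0 depends on one symbol, so its closure costs $4^b+O(2^b\ell)$ by Lemma 3.2(1) and (2). Summing gives the bound. ∎

The next lemma adapts the signed-sum argument used for isoperimetric bounds on binary trees [6, 7].

**Lemma 5.5.** *Let $\theta\in\{1/3,2/3\}$ and $\Delta\ge1$. Let $I$ and $J$ be disjoint sets of leaves of a perfect binary tree of height $h\ge1$, with*
$$|I|\ge\theta2^h-\Delta,\qquad |J|\ge(1-\theta)2^h-\Delta.$$
*Then at least $(h-\log(12\Delta))/2$ vertex-disjoint paths join $I$ to $J$.*

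*Proof.* The tree has maximum degree at most 3, so edge-disjoint paths between leaves are vertex-disjoint. Let $p$ be the maximum number of edge-disjoint paths from $I$ to $J$. By Menger's theorem, deleting some $p$ edges separates $I$ from $J$. Color a vertex 1 if it remains connected to $I$, and 0 otherwise. The number $n$ of leaves of color 1 satisfies $|n-\theta2^h|\le\Delta$.

The color of a leaf is the color of the root plus the changes of color along the path to the leaf. Summing over all leaves shows that $n$ is congruent modulo $2^h$ to a sum of at most $p$ terms $\pm2^e$. By repeatedly cancelling or combining terms with equal exponents, we may assume that the exponents are distinct.

Let $j\le h$ be an integer with $2^j\ge12\Delta$, and suppose that neither $j-1$ nor $j-2$ occurs as an exponent. Then $n$ is at distance less than $2^j/4$ from a multiple of $2^j$. So $\theta2^h$ is at distance less than $2^j/4+2^j/12=2^j/3$ from that multiple. This is impossible, because $\theta2^{h-j}$ has fractional part $1/3$ or $2/3$.

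Applying this to $j=h,h-2,h-4,\dots$ gives the claimed lower bound on $p$. ∎

### 5.3 A Function That Is Hard on Every Tree

Let $\tau$ and $H$ be powers of 4 with $2\log(24\tau)\le H\le\tau$, and let $L\ge2H+1$. Let $h_1$ be the least power of 4 that is at least $2\log(24\tau)$. Then $16\le h_1=O(\log\tau)$. Put $h_k=4^{k-1}h_1$, and define $r$ by $h_r=H$, so that $1\le r\le\log\tau$. Set
$$\ell_0=\log\tau,\quad \ell_k=\ell_{k-1}+h_k+1,\qquad m_0=\tau,\quad m_k=4\tau/h_k\qquad(1\le k\le r).$$
For $k\ge1$, induction gives $\ell_k\le2h_k$, and we have $4\le m_k\le\tau/4$. Every $m_k$ is a power of 4.

Fix an interval $D$ of $2^{\ell_r}$ variables. A *$k$-block* is an aligned subinterval of $D$ of length $2^{\ell_k}$. In particular, a 0-block has $\tau$ variables. For $k\ge1$, the right half of a $k$-block consists of $2^{h_k}$ $(k-1)$-blocks, which we call its *parts*. We regard the parts, in order, as the leaves of a perfect binary tree of height $h_k$. The *address* of a $k$-block is its $\sqrt{m_{k-1}}$-address, which depends only on its left half.

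For $0\le k<r$ and $0\le a<m_k$, define a *query* $Q_{k,a}$ on $k$-blocks. The query $Q_{0,a}$ returns bit $a$. For $k\ge1$, the query $Q_{k,a}$ takes bits $2a$ and $2a+1$ of each part as a symbol and applies $\mathrm{Pair}_2$. Every query returns 0 on an all-zero block.

**Definition 5.6.** Consider the following $2r+1$ Boolean *tests* on $D$.

- For $0\le k<r$, the test $E_k$ is 1 if and only if some $k$-block contains both a 0 and a 1.
- For $0\le k<r$, the test $T_k$ is 1 if and only if some $(k+1)$-block, with address $a$, has a part $B$ with $Q_{k,a}(B)=1$.
- The test $Z$ takes the first $b=8\tau/H$ bits of each part of $D$ as a symbol and applies $\mathrm{Pair}_b$.

Let $c$ be the least power of two with $2^c\ge2r+1$. Form a function of $2^{\ell_r+1}$ variables whose right half is $D$. Its first $c$ bits, read as a number modulo $2r+1$, select a test, and the function returns the result of that test. Padding this function to $2^L$ variables gives $G_{\tau,H,L}$.

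**Theorem 5.7 (Separation for every tree).** *For $\tau$, $H$ and $L$ as above, $G_{\tau,H,L}$ has a CFLOBDD of size*
$$O\bigl(\tau\log\tau+2^{24\tau/H}H+L\bigr).$$
*Every binary tree on its variables has a node $Y$ with $\operatorname{sub}(G_{\tau,H,L},Y)\ge2^\tau$.*

*Proof.* *CFLOBDD Claim.* By Lemma 5.4(2) and padding, $\|Z\|=O(8^bH)=O(2^{24\tau/H}H)$.

For $E_k$, classify words as all-zero, all-one, or mixed. The class of $uv$ is determined by the classes of $u$ and $v$. So the coarsenings of these partitions are closed under taking A- and B-partitions, and they cost $O(1)$ per level. The disjunction rule now gives $\|E_k\|=O(H)$.

For $T_k$, let $\phi_a$ be the OR of $Q_{k,a}$ over the parts of a $(k+1)$-block. By Lemmas 3.2 and 5.4(2), $\|\phi_a\|=O(\ell_{k+1})$. The $\phi_a$ are distinct, because they are nonconstant and depend on disjoint sets of variables. Lemma 3.4(1), selection and disjunction give
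$$\|T_k\|=O(m_k\ell_{k+1}+H).$$
For $k=0$ this is $O(\tau\log\tau)$. For $k\ge1$ it is $O(\tau)$, since $m_k\ell_{k+1}\le(4\tau/h_k)\cdot8h_k=32\tau$.

After identifying any equal tests, the selector contributes $4^c+O(rH)=O(r^4+rH)$. The final padding contributes $O(L)$. Since $r\le\log\tau$ and $H\le\tau$, the claim follows from the selection rule and Lemma 3.1.

*TIDD Claim.* Suppose that some tree has $\operatorname{sub}(G_{\tau,H,L},Y)<2^\tau$ at every node $Y$. By Lemma 2.2, every test then has fewer than $2^\tau$ subfunctions at every node. Below, "node" always refers to this tree.

A node *splits* a block if it contains some, but not all, of the block's variables. For $1\le k\le r$, consider two statements.

- **Pin$_k$.** For every $k$-block $B$, each node that contains a part of $B$ pins the address of $B$.
- **Cut$_k$.** For every $k$-block $B$ and every node $X\supseteq B$, there are a node $Y\subseteq X$ and $h_k/4$ vertex-disjoint paths in the tree of parts of $B$. Each path joins a part contained in $Y$ (its *inner end*) to a part disjoint from $Y$ (its *outer end*).

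We prove Pin$_1$, Cut$_1$, Pin$_2$, …, Cut$_r$ in turn, and then derive a contradiction.

*Step 1: for $0\le k<r$, every node splits fewer than $\tau$ $k$-blocks.* Suppose that $Y$ splits $n$ of them. For $\alpha\in\{0,1\}^n$, give the value $\alpha_i$ to all variables of $Y$ in the $i$-th split block, and set the rest of $Y$ to 0. Outside $Y$, fill each split block with the same constant and set everything else to 0. This completion makes $E_k=0$ for $\alpha$, and $E_k=1$ for every $\alpha'\ne\alpha$. Hence $2^n\le\operatorname{sub}(E_k,Y)<2^\tau$.

*Step 2: Pin$_1$ holds.* Suppose that a node $Y$ contains a part of a 1-block but does not pin that block's address. Assign the $\tau$ bits of the part arbitrarily, and set the rest of $Y$ to 0. Outside $Y$, we can produce any address $a$ in this block and set everything else to 0. Then $T_0$ returns bit $a$ of the part. So $\operatorname{sub}(T_0,Y)\ge2^\tau$, a contradiction.

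*Step 3: Pin$_k$ implies Cut$_k$.* Fix $B$ and $X$. Let $M=2^{h_k}$, and let $\gamma(Y)$ be the number of parts of $B$ contained in the node $Y$. By Pin$_k$ and Lemma 3.4(2), no three pairwise disjoint nodes have $\gamma>0$.

Let $Y$ have children $Y'$ and $Y''$. A part that is contained in $Y$ but in neither child is split by $Y'$. So Step 1 gives
$$\gamma(Y)\le\gamma(Y')+\gamma(Y'')+\tau. \tag{1}$$

We have $\gamma(X)=M$. Choose a minimal node $Y_2\subseteq X$ with $\gamma(Y_2)\ge2M/3$, and then a minimal node $Y_1\subseteq Y_2$ with $\gamma(Y_1)\ge M/3$. Neither is a leaf, since a part has more than one variable. There are two cases.

- If $Y_1=Y_2$, both children have $\gamma<M/3$. Then (1) gives $\gamma(Y_2)\le2M/3+\tau$.
- If $Y_1\ne Y_2$, consider the two children of $Y_1$ and the child of $Y_2$ that is disjoint from $Y_1$. These three nodes are pairwise disjoint, so one of them has $\gamma=0$. If its parent is $Y_j$, then minimality and (1) give $\gamma(Y_j)\le jM/3+\tau$.

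In both cases there are a node $Y\subseteq X$ and a $\theta\in\{1/3,2/3\}$ with $\theta M\le\gamma(Y)\le\theta M+\tau$. By Step 1, at least $(1-\theta)M-2\tau$ parts are disjoint from $Y$. Lemma 5.5 with $\Delta=2\tau$ gives at least $(h_k-\log(24\tau))/2\ge h_k/4$ paths.

*Step 4: for $k<r$, Cut$_k$ implies Pin$_{k+1}$.* Let $B$ be a part of a $(k+1)$-block $B^+$. Suppose that a node $X\supseteq B$ does not pin the address of $B^+$. Take the node $Y\subseteq X$ and the paths given by Cut$_k$. Then $Y$ does not pin that address either.

For each $a<m_k$ and each path, write a nonzero symbol into bits $2a$ and $2a+1$ of the inner end. Set the rest of $Y$ to 0. This gives $3^{m_kh_k/4}=3^\tau$ assignments to $Y$.

Let $\alpha$ and $\alpha'$ be two of them, and choose an index $a$ at which their symbols differ on some path. Outside $Y$, produce address $a$ in $B^+$, copy the symbols that $\alpha$ uses at index $a$ to the same bits of the corresponding outer ends, and set everything else to 0.

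All other parts of $B^+$, and all other $(k+1)$-blocks, are now zero. Hence $T_k=Q_{k,a}(B)$. By Lemma 5.4(1), this is 0 under $\alpha$ and 1 under $\alpha'$. So $\operatorname{sub}(T_k,Y)\ge3^\tau$, a contradiction.

*Step 5: Cut$_r$ is impossible.* Apply Cut$_r$ to $D$ and the root, obtaining a node $Y$ and $H/4$ paths. Write arbitrary nonzero symbols into the first $b$ bits of the inner ends, and set the rest of $Y$ to 0. As in Step 4, copying the symbols of one assignment to the outer ends distinguishes it from all the others. Therefore
$$\operatorname{sub}(Z,Y)\ge(2^b-1)^{H/4}\ge2^{bH/8}=2^\tau,$$
which is the final contradiction. ∎

*Proof of Theorem 1.1(b).* The upper bound is Theorem 5.2.

For the lower bound, note that $\mu\le L^2$, and that $\mu$ tends to infinity with $L$, uniformly in $s$. Let $\tau$ be the largest power of 4 that is at most $\mu/288$. Let $H$ be the largest power of 4 that is at most $\min\{\tau,L/3\}$. Then $H=\tau$ or $H>L/12$.

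In either case, for large $L$ we have $2\log(24\tau)\le H\le\tau$ and $2H+1\le L$. Moreover, $\tau\log\tau\le s$ and
$$24\tau/H\le\max\{24,\ 288\tau/L\}\le\max\{24,\ \log(s/L)\}.$$
By Theorem 5.7, $G_{\tau,H,L}$ has a CFLOBDD of size $O(s)$. By the same theorem and Lemma 2.2, every generalized TIDD for it has at least $2^\tau\ge2^{\mu/1152}$ states. ∎

## 6 Related Work

The closest result is the fixed-order separation of Sistla, Chaudhuri, and Reps [1]. Earlier, Alur [8] showed that nested-word automata can be exponentially more succinct than tree automata. In that setting the input tree is given, and the automaton cannot rearrange it. Kahdian et al. [9] show that for each fixed tree with labeled leaves, some function with a linear-size ordered BDD needs exponential-size structured circuits on that tree. Their function depends on the labeled tree. Each of our lower bounds uses one function for all labelings.

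Tree automata with a separate transition table at each node appear in McMillan's Tree BDDs [10], in the factor width of Bova and Szeider [4], and in Tree Decision Diagrams (TDDs) [3]. At each node of its tree, a TDD needs a state for every subfunction that is not identically zero [3, Theorem 7]. So Theorem 5.7 gives a lower bound of $2^\tau-1$ on TDD width. In particular, some functions of $N$ variables with CFLOBDDs of size $O(N)$ need TDDs of size $N^{\Omega(\log N)}$ on every tree. Sentential decision diagrams can be exponentially smaller than TDDs [3]. Theorem 5.2 shows that no such gap exists for CFLOBDDs of size polynomial in $N$, since unfolding a generalized TIDD multiplies its size by only $O(N)$.

Razgon [11] used cuts in binary trees to prove lower bounds for ordered BDDs, and our final test $Z$ follows that idea. The tests $E_k$ and $T_k$ are what make it work against arbitrary trees. The bound $2^{O(L\log(s/L))}$ in Theorem 5.2 is the usual unfolding of a call stack, and it resembles the quasi-polynomial simulations of Beame et al. [12] and of Berkholz, Micun, and Razgon [13]. The bound $2^{O(s/\log s)}$ needs the additional choice of checkpoints. Zhi and Reps [14] study a different direction, bounding CFLOBDD size in terms of BDD size.

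## 7 Conclusion

For CFLOBDDs of size $O(s)$ on $N$ variables, with $2\log N\le s\le N$, we have determined the worst-case cost of giving up linear structure, up to a constant factor in the exponent. On perfect trees the cost is $2^{\Theta(s)}$, even with the best ordering and position-dependent transitions. On arbitrary trees the exponent is $\Theta(\min\{s/\log s,\ \log N\cdot\log(s/\log N)\})$. The advantage of CFLOBDDs over deterministic bottom-up evaluation therefore persists under every choice of ordering, sharing of transitions, and tree shape.
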